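Claude

*Autonomous unpublished manuscript*

*Research article*

# A sharp viscosity threshold for overfitting of the inertial extragradient method in smooth convex learning

**Abstract:** Inertial viscosity extragradient methods are used to train classifiers, but their convergence theorems concern only the training sample. We determine the worst-case rate at which the method of Suantai et al. learns from $n$ independent examples. The losses are convex, Lipschitz and smooth, there are no constraints, the population risk has a minimizer in the unit ball, and the parameters do not depend on $n$. Let $\theta\le 1/3$ be the inertia, $\xi$ the contraction constant and $\{\alpha_i\}$ the non-increasing viscosity weights. Suppose that $a=\frac{1-\xi}{1-\theta}\lim i\alpha_i$ exists and is finite. We prove that the worst-case excess population risk of the optimally stopped iterate is $n^{-\min\{2a/(1+2a),\,1/2\}+o(1)}$. Thus the optimal exponent is attained exactly when $a\ge1/2$. If $\alpha_i=O(i^{-2})$, the risk has exact order $1/\log^2 n$. The lower bounds hold in dimension $O(n)$, for every sample and every stopping rule.

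**Keywords:** equilibrium problems; extragradient algorithm; viscosity method; generalization; early stopping

**Mathematics Subject Classification:** 65K15, 47H05, 68Q32, 90C25

## 1. Introduction

Given a closed convex subset $\mathcal K$ of a real Hilbert space $\mathcal H$ and a bifunction $f$ vanishing on the diagonal, the equilibrium problem asks for $u^*\in\mathcal K$ with
$$f(u^*,v)\ge0\quad\text{for all }v\in\mathcal K. \tag{1.1}$$

Tran et al. [18] carried Korpelevich's extragradient method [11] over to (1.1). Hieu [10] obtained norm convergence by adding a Halpern anchor, and Shehu et al. [16] added inertia. Suantai et al. [17] replaced the anchor by a contraction $V$, which gives
$$\begin{cases}
w_i=\alpha_iV(x_i)+(1-\alpha_i)x_i+\theta_i(x_i-x_{i-1}),\\
y_i=\arg\min_{y\in\mathcal K}\{\lambda_if(w_i,y)+\frac12\|y-w_i\|^2\},\\
z_i=\arg\min_{y\in\mathcal K}\{\lambda_if(y_i,y)+\frac12\|y-w_i\|^2\},\\
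x_{i+1}=(1-\tau)w_i+\tau z_i,
\end{cases} \tag{1.2}$$
where $\theta_i<\frac13$ and $\tau\le\frac12$. Their strong convergence theorem uses non-increasing weights with
$$\alpha_i\to0,\qquad \sum_i\alpha_i=\infty. \tag{1.3}$$
They then train a diabetes classifier with (1.2), tune $\alpha_i$ and $V$ by experiment, and infer from validation curves that there is no overfitting. The purpose of such a classifier is to perform well on new patients, and convergence on the training sample does not guarantee this.

For convex, Lipschitz and smooth losses, the stability method [4, 9] shows that $T$ steps of gradient descent on $n$ examples have excess population risk $O(1/T+T/n)$. Early stopping then gives the optimal order $n^{-1/2}$. Gradient descent can overfit when the losses are nonsmooth [1, 12, 14]. For smooth losses, Attia and Koren [2] proved that Nesterov's method is exponentially unstable, although instability alone does not bound the risk from below. Gorbunov et al. [8] observed that an extragradient step can expand distances. Zhang et al. [19] bounded the sensitivity of the extragradient method from above and used a quadratic penalty to obtain stable alternatives. To our knowledge, the population risk of (1.2) has not been determined.

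We study this risk for the same class of losses, with $\mathcal K=\mathcal H$ and fixed step size, inertia and relaxation. Let $\xi$ be the contraction constant of $V$, and suppose that
$$a=\frac{1-\xi}{1-\theta}\lim_{i\to\infty}i\alpha_i\quad\text{exists and is finite.} \tag{1.4}$$
Theorem 3.12 shows that the worst-case excess risk of the optimally stopped iterate, over all dimensions, is
$$\begin{cases}
\Theta(n^{-1/2})&\text{if }a>\frac12,\\
n^{-2a/(1+2a)+o(1)}&\text{if }0\le a\le\frac12,\\
\Theta(1/\log^2n)&\text{if }\alpha_i=O(i^{-2}).
\end{cases} \tag{1.5}$$
The viscosity term therefore decides how many examples the method needs. Condition (1.3) does not even ensure a polynomial rate (Example 3.13).

The upper bound rests on a Lyapunov function for (1.2) and a comparison with a proximal method. The view of extragradient as an approximate proximal method appears in [13], and the stability of proximal methods in [6]. The lower bound borrows three ideas: building a function along the trajectory [2], encoding the sample in an iterate [12, 14], and penalizing directions that the sample does not see [7, 15]. We combine them with a smooth convex construction in which the two gradient evaluations of each step amplify the encoded sample. Viscosity then erases this information only at the rate $T^{-a+o(1)}$.

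## 2. Preliminaries

A function is called $L$-smooth if its gradient is $L$-Lipschitz. We write
$$D_\phi(x,y)=\phi(x)-\phi(y)-\langle\nabla\phi(y),x-y\rangle .$$

**Lemma 2.1.** [3] If $\phi$ is convex and $L$-smooth on $\mathcal H$, then
$$\tfrac1{2L}\|\nabla\phi(x)-\nabla\phi(y)\|^2\le D_\phi(x,y)\le\tfrac L2\|x-y\|^2 .$$
In particular, $\langle\nabla\phi(x)-\nabla\phi(y),x-y\rangle\ge\frac1L\|\nabla\phi(x)-\nabla\phi(y)\|^2$.

**Lemma 2.2.** [3] Let $\Psi$ be convex and $M$-Lipschitz. Its Moreau envelope $\Phi(x)=\min_{y}\{\Psi(y)+\frac12\|x-y\|^2\}$ is convex, $M$-Lipschitz and $1$-smooth. The maps $\operatorname{prox}_\Psi$ and $\nabla\Phi=I-\operatorname{prox}_\Psi$ are firmly nonexpansive, and
$$\nabla\Phi(x)=g\iff g\in\partial\Psi(x-g).$$
If $\Psi$ lies above an affine function $A$ with gradient $g$, then $\Phi\ge A-\frac12\|g\|^2$.

A *learning problem* consists of a separable real Hilbert space $\mathcal H$, a distribution of examples $z$, and a measurable, integrable loss $\ell(x;z)$. For a sample $S=(z_1,\dots,z_n)$ of $n\ge3$ independent examples, put
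$$R(x)=\mathbb E\,\ell(x;z),\qquad R_S(x)=\frac1n\sum_{k=1}^n\ell(x;z_k).$$

**Lemma 2.3.** [4, 9] Suppose that the losses are $1$-Lipschitz, and that $\|x(S)-x(S')\|\le\delta$ whenever $S$ and $S'$ differ in one example. Then $\mathbb E[R(x(S))-R_S(x(S))]\le\delta$.

**Lemma 2.4.** For any index set with at most $8^n$ elements, there are unit vectors $\mathbf a_S,\mathbf b_S\in\mathbb R^{34n+1}$ with $\langle\mathbf a_S,\mathbf b_S\rangle=\frac13$ and $\langle\mathbf a_S,\mathbf b_{S'}\rangle\le0$ for $S\ne S'$.

*Proof.* Choose independent normalized random sign vectors $\mathbf u_S\in\mathbb R^{34n}$. By Hoeffding's inequality, some pair has inner product above $\frac12$ with probability at most $64^ne^{-34n/8}<1$. Fix a choice with no such pair, and normalize $(\mathbf u_S,2^{-1/2})$ and $(\mathbf u_S,-2^{-1/2})$. $\square$

We work with the following class of problems.

**Condition 2.5.**

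(A1) Each $\ell(\cdot;z)$ is convex, $1$-Lipschitz and $1$-smooth.

(A2) $R$ has a minimizer $u$ with $\|u\|\le1$.

(A3) $V:\mathcal H\to\mathcal H$ is $\xi$-Lipschitz, where $\xi\in[0,1)$, and $\|V(0)\|\le1$.

We do not assume that $R_S$ has a minimizer.

## 3. Main results

The bifunction $f(x,y)=\langle\nabla R_S(x),y-x\rangle$ is monotone and has Lipschitz-type constants $c_1=c_2=\frac12$. For this bifunction, $\mathcal K=\mathcal H$ and constant $\lambda_i,\theta_i$, the scheme (1.2) reads as follows.

**Algorithm 3.1.** Set $x_0=x_1=0$. For $i\ge1$ compute
$$\begin{aligned}
w_i&=\alpha_iV(x_i)+(1-\alpha_i)x_i+\theta(x_i-x_{i-1}),\\
y_i&=w_i-\lambda\nabla R_S(w_i),\\
x_{i+1}&=w_i-\tau\lambda\nabla R_S(y_i).
\end{aligned}$$

**Condition 3.2.** The sequence $\{\alpha_i\}\subset[0,1]$ is non-increasing and tends to $0$, and
$$0<\lambda<1,\qquad0\le\theta\le\frac13,\qquad0<\tau\le\frac{(1-\theta)^2}{1-\theta+\theta^2}.$$

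The last bound is at least $\frac47$. Hence every constant choice of $\lambda,\theta,\tau$ allowed in [17] is covered. So is the classical method, for which $\theta=\alpha_i=0$ and $\tau=1$.

All constants, including those implicit in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on $\lambda,\tau,\theta,\xi$ and the sequence $\{\alpha_i\}$. Define
$$\gamma_i=\min\Big\{\frac12,\frac{1-\xi}{1-\theta}\alpha_i\Big\},\qquad
\pi_{k,T}=\prod_{k<i\le T}(1-\gamma_i),\qquad t_T=\sum_{k=1}^T\pi_{k,T},$$
where empty products equal $1$. The number $t_T$ acts as an effective training time. Put also
$$h=\frac\tau{1-\theta},\qquad\beta=\frac\theta{1-\theta}\le\frac12,\qquad b=\beta\theta\le\frac16 .$$
The bound on $\tau$ says that $h(1+b)\le1$. In particular, $\tau\le h\le1$.

We describe the algorithm by the state $X_i=(w_i,p_i)$, where $p_i=w_i-x_i$. For $X=(w,p)$ and $g\in\mathcal H$, let
$$\mathcal L(X,g)=\big(w-\tau g+\theta(p-\tau g),\ \theta(p-\tau g)\big),$$
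$$\mathcal V_i(X)=(w+\nu,\ p+\nu),\qquad\text{where }\nu=\alpha_i(V-I)(w-p).$$
Then $\mathcal L$ is linear and $X_{i+1}=\mathcal V_{i+1}\mathcal L(X_i,\lambda\nabla R_S(y_i))$. We use the two norms
$$|X|_k^2=\|w+\beta p\|^2+k\|p\|^2,\qquad k=1,2.$$

**Lemma 3.3.** Under Conditions 2.5 and 3.2, there is a constant $C_*$ such that, with $\Theta_i=1-\gamma_i+C_*\alpha_i^2$,
$$|\mathcal L(X,g)|_2^2\le|X|_1^2-2h\langle g,w-g\rangle, \tag{3.1}$$
$$|\mathcal V_iX-\mathcal V_iX'|_1\le\Theta_i|X-X'|_2. \tag{3.2}$$

*Proof.* The map $\mathcal L$ sends $m=w+\beta p$ to $m-hg$. So the left side of (3.1) equals
$$\|m\|^2-2h\langle g,w\rangle+h^2\|g\|^2-2h\beta\langle g,p\rangle+2\theta^2\|p-\tau g\|^2 .$$
The last two terms add up to at most $(\frac12+\frac49)(\|p\|^2+h^2\|g\|^2)$. Since $h\le1$, (3.1) follows.

For (3.2), write $X-X'=(w,p)$, $m=w+\beta p$ and $Y=|X-X'|_2$. The difference of the viscosity terms is $\nu=\alpha_i(v-x)$, where $x=m-(1+\beta)p$ and $\|v\|\le\xi\|x\|$. Hence $\|\nu\|\lesssim\alpha_iY$ and
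$$(1+\beta)\langle m,\nu\rangle\le-\gamma_i\|m\|^2+C\alpha_i\|m\|\|p\|.$$
It follows that
$$\|m+(1+\beta)\nu\|^2+\|p+\nu\|^2\le(1-2\gamma_i)Y^2-\|p\|^2+C\alpha_i\|p\|Y+C\alpha_i^2Y^2 .$$
By Young's inequality this is at most $(1-2\gamma_i+2C_*\alpha_i^2)Y^2\le\Theta_i^2Y^2$. $\square$

Divide the positive integers into *windows* $I_j=[k_j,k_{j+1})$, where $k_1=1$ and $k_{j+1}=k_j+\lceil t_{k_j}\rceil$.

**Lemma 3.4.** Assume Condition 3.2.

(i) We have $0\le t_{i+1}-t_i\le1$ and $\alpha_i\lesssim\gamma_i\le1/t_i$.

(ii) We have $k_{j+1}\le2k_j$, and $t_i\asymp|I_j|$ for $i\in I_j\cup I_{j+1}$. Moreover, $\pi_{i,T}\asymp\pi_{k_j,T}$ for $i\in I_j$.

(iii) Let $A,B\ge0$. If nonnegative numbers satisfy $s_{i+1}\le\Theta_{i+1}s_i+A\gamma_{i+1}+B$ for $i\ge K$, then $s_i\lesssim s_K+A+Bt_i$ for $i\ge K$.

*Proof.* We have $t_1=1$ and $t_{i+1}=(1-\gamma_{i+1})t_i+1$. Since $\{\gamma_i\}$ is non-increasing, induction gives $\gamma_it_i\le1$, and (i) follows. Part (ii) follows from (i), which also gives $\sum_{i\in I_j}\gamma_i\le2$.

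For (iii), note that $\Theta_i\le1-\gamma_i/2$ beyond a fixed index, and the earlier steps cost only a constant factor. From that index on, the bound $s_i\le M+2Bt_i$ is preserved whenever $M\ge2A$, because $\gamma_{i+1}t_i\le1$. $\square$

Put $\phi=\lambda(R_S-R_S(u))$. To a state $X=(w,p)$ we attach
$$F=\nabla\phi(w),\quad y=w-F,\quad G=\nabla\phi(y),\quad e=F-G,\quad r=p/h+\theta G,$$
$$N^2=\|F\|^2+\|p\|^2,\qquad Q=\phi(w)-\phi(y)+\beta\langle e,p\rangle+\|r\|^2 .$$
A subscript $i$ means evaluation at $X_i$. Let $\nu_i=\alpha_i(V(x_i)-x_i)$.

**Lemma 3.5.** Under Conditions 2.5 and 3.2, we have $Q\asymp N^2$. Moreover, there is a constant $C_1>0$ such that, with $W=\phi(w)+C_1Q$,
$$Q_{i+1}\le Q_i-c\|e_i\|^2+C\|\nu_{i+1}\|(N_i+\|\nu_{i+1}\|), \tag{3.3}$$
$$W_{i+1}\le W_i-cN_i^2+C\|\nu_{i+1}\|^2. \tag{3.4}$$

*Proof.* Lemma 2.1 at $w$ and $y$ gives
$$\langle e,G\rangle\ge(\lambda^{-1}-1)\|e\|^2,\qquad\tfrac12\|F\|^2\le\phi(w)-\phi(y)\le\|F\|^2. \tag{3.5}$$
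Since $F=e+G$, we get $\|e\|,\|G\|\le\|F\|$ and $\langle e,G\rangle\le\frac14\|F\|^2$. Therefore
$$\beta\langle e,p\rangle=\beta h\langle e,r\rangle-bh\langle e,G\rangle\ge-\tfrac12\|F\|\|r\|-\tfrac1{24}\|F\|^2 .$$
Thus $Q\ge\frac15(\|F\|^2+\|r\|^2)$, and $Q\asymp N^2$.

Let $\Delta$ denote the change in a quantity when $X$ is replaced by $\mathcal L(X,G)$. Direct substitution gives
$$\Delta w=h(\theta r-G),\quad\Delta p=-\tau r,\quad p+\Delta p=\theta(\Delta w+\tau r),\quad r+\Delta r=\theta(r+\Delta G).$$
Apply Lemma 2.1 to the pairs $(w,w+\Delta w)$ and $(y+\Delta y,y)$, and use $\Delta y=\Delta w-\Delta F$. We obtain
$$\Delta[\phi(w)-\phi(y)]\le\langle e,\Delta w\rangle+\langle\Delta F,\Delta w+G\rangle-\tfrac12\|\Delta F\|^2-\tfrac12\|\Delta G\|^2 .$$
The other two terms of $Q$ satisfy
$$\Delta[\beta\langle e,p\rangle]=b\langle\Delta F-\Delta G,\Delta w+\tau r\rangle-h\theta\langle e,r\rangle,\qquad
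\Delta[\|r\|^2]\le\tfrac29\|\Delta G\|^2-\tfrac79\|r\|^2 .$$
Adding, and using $G=\theta r-\Delta w/h$, we find
$$\begin{aligned}
\Delta Q\le{}&-h\langle e,G\rangle-(h^{-1}-1-b)\langle\Delta F,\Delta w\rangle-b\langle\Delta G,\Delta w\rangle\\
&+(\theta+b\tau)\langle\Delta F,r\rangle-b\tau\langle\Delta G,r\rangle-\tfrac12\|\Delta F\|^2-\tfrac5{18}\|\Delta G\|^2-\tfrac79\|r\|^2 .
\end{aligned}$$
The second term is nonpositive. The third is at most $\frac1{24}\|\Delta F\|^2$, because
$$\langle\Delta G,\Delta w\rangle\ge\|\Delta G\|^2+\langle\Delta G,\Delta F\rangle\ge-\tfrac14\|\Delta F\|^2 .$$
The fourth and fifth together are at most $\frac14\|\Delta F\|^2+\frac1{12}\|\Delta G\|^2+\frac13\|r\|^2$. By (3.5),
$$\Delta Q\le-h(\lambda^{-1}-1)\|e\|^2-\tfrac49\|r\|^2 .$$
Smoothness also gives
$$\Delta[\phi(w)]\le\langle G+e,\Delta w\rangle+\tfrac12\|\Delta w\|^2\le-\tfrac h4\|G\|^2+C(\|e\|^2+\|r\|^2).$$
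Hence $\Delta W\le-cN^2$ if $C_1$ is large.

Since $\Delta Q\le0$, the value of $N$ at $\mathcal L(X_i,G_i)$ is $O(N_i)$. The map $\mathcal V_{i+1}$ moves $w,p,F,y,G,r$ by $O(\|\nu_{i+1}\|)$. It therefore changes $Q$ and $W$ by $O(\|\nu_{i+1}\|N_i+\|\nu_{i+1}\|^2)$. This gives (3.3) and, by Young's inequality, (3.4). $\square$

Set $q=3$ if $\alpha_i=O(i^{-2})$, and $q=2$ otherwise. Put
$$\varepsilon=\|\nabla R_S(u)\|,\qquad B_i=1+\varepsilon t_i,\qquad\delta_i=B_i^2/t_i .$$

**Lemma 3.6.** Under Conditions 2.5 and 3.2,
$$|X_i|_1\lesssim B_i,\qquad\phi(x_i)\le C\delta_i,\qquad\|\nabla\phi(x_i)\|^2\lesssim\delta_i,$$
and for every window
$$\sum_{i\in I_j}\|e_i\|^2\lesssim\sum_{i\in I_j}(t_i^{-q}+\varepsilon^2). \tag{3.6}$$

*Proof.* Let $Z_i=|X_i-(u,0)|_1$. By convexity and (3.5),
$$\langle G_i,w_i-u-G_i\rangle=\langle G_i,y_i-u\rangle+\langle G_i,e_i\rangle\ge\phi(y_i).$$
Also $\mathcal L((u,0),0)=(u,0)$, and $\mathcal V_i$ moves $(u,0)$ by $O(\alpha_i)$. So Lemma 3.3 gives
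$$Z_{i+1}\le\Theta_{i+1}\big(Z_i^2-2h\phi(y_i)\big)^{1/2}+C\alpha_{i+1}. \tag{3.7}$$
Since $\phi(y_i)\ge-\varepsilon\|y_i-u\|\ge-C\varepsilon(Z_i+\varepsilon)$, the square root is at most $Z_i+C\varepsilon$. Lemma 3.4 (iii) yields $Z_i\lesssim B_i$. Consequently $N_i\lesssim B_i$ and $\|\nu_{i+1}\|\lesssim\alpha_iB_i\lesssim B_i/t_i$.

Squaring (3.7), and using (3.4), we get
$$2h\phi(y_i)\le Z_i^2-Z_{i+1}^2+C\delta_i,\qquad W_{i+1}\le W_i-cN_i^2+C\delta_i/t_i. \tag{3.8}$$
Since $\phi(w_i)\ge-C\varepsilon B_i\ge-C\delta_i$, we also have
$$-C\delta_i\le W_i\le CB_i^2,\qquad W_i\le\phi(y_i)+CN_i^2 .$$
Summing (3.8) over $I_j$ bounds both $\sum\phi(y_i)$ and $\sum N_i^2$, and hence $\sum W_i$, from above by $CB_{k_j}^2$. So $W_i\le C\delta_i$ for some $i\in I_j$. The second inequality of (3.8) extends this bound to all of $I_{j+1}$, and the bound is trivial on $I_1=\{1\}$. Thus $|W_i|\lesssim\delta_i$ for all $i$. Summing (3.8) once more gives
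$$\sum_{i\in I_j}N_i^2\lesssim\delta_{k_j}. \tag{3.9}$$
This implies (3.6) with $q=2$. It also gives the claims about $x_i$, since $\phi(x_i)\le W_i+CN_i^2$ and $\|\nabla\phi(x_i)\|\lesssim N_i$.

Suppose now that $\alpha_i=O(i^{-2})$. Then $\|\nu_{i+1}\|\lesssim B_i/t_i^2$. Write $B=B_{k_j}$ and $t=t_{k_j}$. By (3.9) and the Cauchy–Schwarz inequality, the error terms of (3.3) sum to $O(B^2/t^2)$ over $I_j\cup I_{j+1}$. By (3.9) again, $Q_i\lesssim B^2/t^2$ for some $i\in I_j$. Summing (3.3) from this index gives $\sum_{I_{j+1}}\|e_i\|^2\lesssim t^{-2}+\varepsilon^2$. This proves (3.6) with $q=3$, the first window again being trivial. $\square$

We can now bound the population risk for every non-increasing sequence of weights that tends to zero.

**Theorem 3.7.** Assume Conditions 2.5 and 3.2. There are constants $C,\kappa>0$ such that, for all $n\ge3$ and $T\ge1$,
$$\mathbb E\,R_S(x_T)-R(u)\le C\Big(\frac1{t_T}+\frac{t_T}n\Big), \tag{3.10}$$
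$$\mathbb E\,R(x_T)-R(u)\le C\Big(\frac1{t_T}+\frac{t_T}n+\sum_{\kappa\log n\le k\le T}\frac{\pi_{k,T}^2}{t_k^q}\Big). \tag{3.11}$$

*Proof.* The vectors $\nabla\ell(u;z_k)$ are independent, centered and of norm at most $1$. Hence $\mathbb E\varepsilon^2\le1/n$ and $\mathbb E\delta_T\lesssim1/t_T+t_T/n$. Lemma 3.6 now gives (3.10).

For (3.11) we introduce an auxiliary sequence. Let $K$ be the first index of a window, to be chosen below. Put $\hat X_i=X_i$ for $i\le K$. For $i\ge K$ put
$$\hat y_i=\operatorname{prox}_\phi(\hat w_i),\qquad\hat G_i=\hat w_i-\hat y_i=\nabla\phi(\hat y_i),\qquad\hat X_{i+1}=\mathcal V_{i+1}\mathcal L(\hat X_i,\hat G_i).$$
Write $\hat x_i=\hat w_i-\hat p_i$.

*Step 1: the auxiliary sequence is stable.* Replacing one example changes $\nabla\phi$ by at most $2/n$ at every point. Let $s_i$ be the resulting change of $\hat X_i$ in the norm $|\cdot|_1$. Then $s_1=0$, and $s_{i+1}\le C_0(s_i+1/n)$ for $i<K$, with a constant $C_0\ge1$.

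Set $\kappa=1/(4\log(2C_0))$, and let $K$ be the largest $k_j$ not exceeding $\max\{1,2\kappa\log n\}$. Then $K\ge\kappa\log n$, and $s_i\lesssim n^{-1/2}$ for $i\le K$.

The map $I-\operatorname{prox}_\phi$ is firmly nonexpansive, and replacing one example changes it by at most $2/n$ at every point. So Lemma 3.3 gives $s_{i+1}\le\Theta_{i+1}(s_i+C/n)$ for $i\ge K$. By Lemmas 3.4 and 2.3,
$$\mathbb E[R(\hat x_T)-R_S(\hat x_T)]\le C\big(n^{-1/2}+t_T/n\big)\le C'\big(1/t_T+t_T/n\big). \tag{3.12}$$

*Step 2: the two sequences stay close.* For $i\ge K$ we have $\langle\hat G_i,\hat w_i-u-\hat G_i\rangle\ge\phi(\hat y_i)$ and $\|\hat y_i-u\|\le\|\hat w_i-u\|+\varepsilon$. Thus the argument around (3.7) also applies to $\hat X_i$, and $E_i:=|X_i-\hat X_i|_1\lesssim B_i$.

With $g=G_i-\hat G_i$, Lemma 2.1 gives
$$\langle g,w_i-\hat w_i-g\rangle=\langle g,y_i-\hat y_i\rangle+\langle g,e_i\rangle\ge\|g\|^2+\langle g,e_i\rangle\ge-\tfrac14\|e_i\|^2 .$$
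By Lemma 3.3,
$$E_{i+1}^2\le(1-\gamma_{i+1})^2E_i^2+C\big(\|e_i\|^2+\alpha_i^2B_i^2\big).$$
Here $E_K=0$ and $\alpha_i^2B_i^2\lesssim t_i^{-q}+\varepsilon^2$. Unroll this inequality, and apply (3.6) and Lemma 3.4 (ii) on each complete window. The last window contributes $O(\delta_T)$, and so do the terms containing $\varepsilon^2$. We obtain
$$\|x_T-\hat x_T\|^2\lesssim\delta_T+\sum_{K\le k\le T}\pi_{k,T}^2t_k^{-q}. \tag{3.13}$$

*Step 3: conclusion.* Smoothness and Lemma 3.6 give
$$R_S(\hat x_T)-R_S(u)\le C\delta_T+\|x_T-\hat x_T\|^2 .$$
Smoothness and the bound $\|\nabla R(x)\|^2\le2(R(x)-R(u))$ give
$$R(x_T)-R(u)\le2\big(R(\hat x_T)-R(u)\big)+\|x_T-\hat x_T\|^2 .$$
Take expectations and use (3.12) and (3.13). $\square$

We turn to the lower bound. Until the end of the proof of Theorem 3.11, assume Condition 3.2 and (1.4), and take $V=\xi I$. With $\bar\alpha_i=(1-\xi)\alpha_i$, the algorithm has the form
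$$w_i=(1-\bar\alpha_i)x_i+\theta(x_i-x_{i-1}),\qquad y_i=w_i-\lambda\zeta_{2i-1},\qquad x_{i+1}=w_i-\tau\lambda\zeta_{2i}. \tag{3.14}$$
We call $\zeta_1,\zeta_2,\dots$ the *inputs* and $w_1,y_1,w_2,y_2,\dots$ the *queries*. The $j$th query is a fixed real linear combination of $\zeta_1,\dots,\zeta_{j-1}$. In Algorithm 3.1, the $j$th input is the gradient at the $j$th query.

Put $d_i=x_i-x_{i-1}$ and $m_i=x_i+\beta d_i$. Then
$$m_{i+1}-m_i=\frac{d_{i+1}-\theta d_i}{1-\theta}=-\frac{\bar\alpha_i}{1-\theta}x_i-h\lambda\zeta_{2i}, \tag{3.15}$$
and $\bar\alpha_i/(1-\theta)=\gamma_i$ for large $i$.

By (1.4) and $t_i\le i$, we have $t_{i+1}=(1-a/i)t_i+1+o(1)$. Subtracting the exact solution $i/(1+a)$ of the unperturbed recursion shows that $t_i/i\to1/(1+a)$. Let $s=h\lambda/(1+a)$, so that $0<s\le\lambda$.

**Lemma 3.8.** Let the inputs be real, with $|\zeta_j|\le1$.

(i) We have $|d_i|\lesssim1$ and
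$$x_{i+1}=-h\lambda\sum_{k\le i}\pi_{k,i}\zeta_{2k}+O(1).$$
The numbers $x_i,w_i,y_i,m_i,m_{i+1}$ are $O(i)$ and lie within $O(1)$ of each other.

Moreover, there are constants $\eta\in(0,\frac12]$ and $i_0$ such that the following hold for $i\ge i_0$.

(ii) If all inputs lie in $[-1,-1+\eta]$, then $w_i\ge w_l+s/2$ and $y_i\ge y_l+s/2$ for every $l<i$. Also $y_{i+1}\le y_i+2$ and $s/2\le y_i-w_i\le1$.

(iii) If all inputs lie in $[-1,0]$ and $\zeta_{2i}\le-1+\eta$, then $m_{i+1}\ge m_i$.

*Proof.* Lemma 3.3 gives $|X_{i+1}|_1\le\Theta_{i+1}(|X_i|_1+C)$, so $|x_i|\lesssim t_i$ by Lemma 3.4. Then (3.15) gives $|d_i|\lesssim1$ and
$$m_{i+1}=(1-\gamma_i)m_i-h\lambda\zeta_{2i}+O(\gamma_i).$$
Since $\sum_{k\le i}\gamma_k\pi_{k,i}\le1$, part (i) follows.

In case (ii), part (i), (3.15) and $\gamma_it_i\to a/(1+a)$ give $m_{i+1}-m_i=s+O(\eta)+o(1)$, uniformly in the inputs. The same expansion then holds for $d_i$, for $w_{i+1}-w_i$ and for $y_{i+1}-y_i$. For small $\eta$, these increments eventually lie in $[s/2,2s]$. The finitely many earlier queries are uniformly bounded, so (ii) holds for a large enough $i_0$.

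In case (iii), part (i) gives $x_i\le h\lambda t_i+O(1)$. Hence $m_{i+1}-m_i\ge s-\eta-o(1)$, which is positive for small $\eta$ and large $i$. $\square$

The next lemma gives inputs that make a small perturbation grow geometrically. Its orthogonality property will let us realize these inputs as gradients of a convex function. Write $\mathbf i=\sqrt{-1}$ and
$$\rho=|1+\mathbf i\tau\lambda^2/2|^{1/2}>1 .$$
Let $i_1$ be a sufficiently large constant, and put $j_1=2i_1$.

**Lemma 3.9.** For every $K>i_1$ there are complex inputs $\zeta_j$, which vanish unless $j_1\le j\le2K$, whose queries $c_j$ and iterates $v_i$ have the following properties.

(i) $|\zeta_j|\lesssim\rho^{\lceil j/2\rceil-K}$, and all $c_j$ and $v_i$ are $O(1)$.

(ii) $c_{j_1}=0$, and $\operatorname{Re}\big(\bar\zeta_j(c_j-\zeta_j)\big)=0$ for $j\ne j_1$.

(iii) $\operatorname{Re}c_j\ge0$ for $j>2K$, and $\operatorname{Re}v_T\gtrsim\pi_{K,T}$ for $T>K$.

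*Proof.* We use the notation of (3.14), so $v_i=x_i$. Start with any $\zeta_{j_1}\ne0$. For $i_1<i\le K$ take
$$\zeta_{2i-1}=\frac{1+\mathbf i}2\,w_i,\qquad\zeta_{2i}=-\frac{\mathbf i\lambda}2\,w_i .$$
Then $w_i-\zeta_{2i-1}=\frac{1-\mathbf i}2w_i$ and $y_i-\zeta_{2i}=(1-\frac\lambda2)w_i$, which proves (ii).

For these $i$ we have $|x_{i+1}|=\rho^2|w_i|$. If $|x_i|\ge|x_{i-1}|$, then $|w_i|\ge(1-\bar\alpha_i)|x_i|\ge|x_i|/\rho$, since $i_1$ is large. By induction, $|x_{i+1}|\ge\rho|x_i|$ for $i_1\le i\le K$.

Multiply all inputs by one complex number so that $x_{K+1}=1$. This preserves (ii) and gives (i) up to step $K$. The later inputs vanish, so the later states are bounded by Lemmas 3.3 and 3.4.

For (iii), take real parts and keep the notation $x_i,d_i,m_i$. Fix $A$ with $\bar\alpha_i\le A/(6i)$ for all $i$, and take $i_1\ge2A+2$. We claim that
$$x_i>0,\qquad d_i\ge-Ax_i/i\qquad(i>K).$$
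This holds at $i=K+1$, since $d_{K+1}\ge0$. If it holds at $i$, then $d_{i+1}=\theta d_i-\bar\alpha_ix_i\ge-Ax_i/(2i)$. Hence $x_{i+1}\ge\frac34x_i$, and the claim holds at $i+1$.

Both queries of a step $i>K$ equal $x_{i+1}$, so they are positive. The claim also gives $0<x_i\le(1+A/i)m_i$. By (3.15),
$$m_{i+1}\ge(1-\gamma_i-A\gamma_i/i)m_i .$$
Since $\sum\gamma_i/i<\infty$ and $m_{K+1}\ge1$, we get $m_T\gtrsim\pi_{K,T}$. Finally, $x_T=(1-\theta)m_T+\theta x_{T-1}\ge(1-\theta)m_T$ for $T\ge K+2$. $\square$

A fixed loss must supply different inputs at different times. The next lemma constructs a one-dimensional "clock" that tells the queries apart. This needs care, because $y_i$ may coincide with a later $w_k$.

**Lemma 3.10.** For every $K>i_1$ there are a number $M\asymp K$, $M\ge8$, and a convex $\frac12$-smooth function $g:\mathbb R\to[0,\infty)$ with $-1\le g'\le0$ and $g=0$ on $[M,\infty)$, such that the following holds. If $P_1,P_2,\dots$ are the queries of the algorithm applied to $g$, then
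$$D_g(P_l,P_j)\gtrsim\rho^{\lceil j/2\rceil-K}\qquad(j_1\le j\le2K,\ l\ne j). \tag{3.16}$$
Moreover, $g\ge M/8$ at $P_1,\dots,P_{2K}$ and at the iterates $x_1,\dots,x_K$.

*Proof.* Let $k_0=\lceil4/s\rceil$. We may assume that $\bar\alpha_{i_0}\le\frac12$ and $i_1\ge i_0+k_0$. For $i_0\le i\le K+k_0$ put $\sigma_i=\sigma\rho^{(i-K)/3}$, where the constant $\sigma>0$ is so small that $\sum\sigma_i\le\eta s/8$. We first construct
$$g'(p)=-1+\sum_{i=i_0}^{K+k_0}\sigma_i'\min\{(p-\bar p_i)_+,4\},\qquad\sigma_i'\in\{\sigma_i,2\sigma_i\}.$$
Every partial sum of this form is non-decreasing, is $\frac12$-Lipschitz, and takes values in $[-1,-1+\eta]$. So Lemma 3.8 (ii) applies throughout.

The $i$th term is added just before the gradient at $y_i$ is evaluated, with $\bar p_i$ equal to the largest query preceding $y_i$. It does not alter any earlier input. By Lemma 3.8 (ii), $s/2\le y_i-\bar p_i\le1$. The two choices of $\sigma_i'$ give values of $w_{i+1}$ that differ by
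$$\Delta_i=(1+\theta-\bar\alpha_{i+1})\tau\lambda\sigma_i(y_i-\bar p_i)\asymp\sigma_i,\qquad\Delta_i<s/4 .$$
The points $y_{i_0},\dots,y_i$ are $s/2$-separated. Hence one of the two values is at distance at least $\Delta_i/2$ from all of them. We make that choice.

Fix $i$ with $i_1\le i\le K$. We show that each of $w_i,y_i$ is at distance $\gtrsim\sigma_i$ from every other query. For two queries of the same type this is Lemma 3.8 (ii). For a pair $w_k,y_l$ with $k=i$ or $l=i$, there are three cases.

- If $k\le l$, then $y_l\ge w_k+s/2$.
- If $k\ge l+k_0$, then $w_k\ge y_k-1\ge y_l+1$.
- Otherwise, $|w_k-y_l|\ge\Delta_{k-1}/2\gtrsim\sigma_i$ by construction.

The intervals $[\bar p_l,\bar p_l+4]\supset[y_l,y_l+3]$, for $i-k_0\le l\le i$, cover $[w_i-1,y_i+1]$. So $g''\gtrsim\sigma_i$ almost everywhere on this interval. Together with the separation, this gives $D_g(P_l,P_j)\gtrsim\sigma_i^3$ for $j\in\{2i-1,2i\}$ and $l\ne j$, which is (3.16).

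It remains to give $g$ a minimizer. Let $M=C_2K$ with a large constant $C_2$. Then all intervals $[\bar p_i,\bar p_i+4]$, and all queries and iterates up to step $K+k_0$, lie below $M/2$. Modify $g'$ so that it rises linearly to $0$ on $[M-2,M]$ and vanishes afterwards, and set $g(M)=0$. Then $g\ge M/8$ on $(-\infty,M/2]$.

The run is unchanged until a query first exceeds $M-2$. By Lemma 3.8 (i) and (iii), from then on $m_i$ can decrease only when it is above $M-O(1)$, and only by $O(1)$. So all subsequent queries exceed $M-O(1)\ge M/2+1$, and (3.16) remains true. $\square$

**Theorem 3.11.** Assume Condition 3.2 and (1.4), and let $V=\xi I$. Let $n\ge3$, $T_*\ge1$ and $\Lambda=\lceil\log n\rceil$. There is a learning problem on $\mathbb R^{72n+4}$ satisfying Condition 2.5 such that, for every sample $S$ of size $n$ and every $T\ge1$,
$$R(x_T)-R(u)\gtrsim\frac{\mathbf 1_{\{T\le T_*\}}}{T_*}+\frac Tn+\frac{\pi_{\Lambda,T}^2}{\Lambda^2}. \tag{3.17}$$

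*Proof.* Let $z$ be uniform on $\{1,\dots,2n\}$. With $\mathbf e_z$ the standard basis vectors of $\mathbb R^{2n}$, put
$$\chi_z=\mathbf e_z-\frac1{2n}(1,\dots,1),\qquad\chi_S=\frac1n\sum_k\chi_{z_k}.$$
We regard samples as multisets, so there are $\binom{3n-1}n\le8^n$ of them. We have $\mathbb E\chi_z=0$, $\|\chi_z\|\le1$, and
$$\|\chi_S\|^2\ge\frac1{2n},\qquad\|\chi_S-\chi_{S'}\|\ge\frac1n\quad(S\ne S'). \tag{3.18}$$

The loss will be a sum of three convex, $1$-smooth, $\frac12$-Lipschitz functions of separate blocks of variables. Each block will have a population minimizer of norm at most $\frac12$. Then Condition 2.5 holds, the algorithm acts on each block separately, and the three excess risks add.

*Step 1: the first two terms.* Let $H_\varkappa$ be the Moreau envelope of $\varkappa\|\cdot\|$. Its gradient at $x$ is parallel to $x$ and has norm at most $\varkappa$. Also $H_\varkappa(x)\ge\varkappa\|x\|/2$ when $\|x\|\ge\varkappa$.

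The first block is $H_\varkappa(x-\frac12)$ on $\mathbb R$, where $\varkappa=c/T_*$ and $c$ is small. By Lemma 3.8 (i), $|x_T|\le\frac14$ for $T\le T_*$. The excess risk is then $\gtrsim1/T_*$.

The second block is $\frac14(H_\varkappa(x)-\langle\chi_z,x\rangle)$ on $\mathbb R^{2n}$, where $\varkappa=(8n)^{-1/2}\le\frac12\|\chi_S\|$. Its population risk is $\frac14H_\varkappa$. The run stays on the line spanned by $\chi_S$, with inputs between $-\frac38\chi_S$ and $-\frac18\chi_S$. By Lemma 3.8 (i), there is a constant $T_0$ such that $\|x_T\|\gtrsim T/\sqrt n$ and the excess risk is $\gtrsim T/n$ for $T\ge T_0$.

For $T<T_0$, the second term of (3.17) is at most a constant times the third. For $T>T_0n$, the reverse holds. It therefore suffices to produce the third term for $T\le T_0n$.

*Step 2: the third block.* Let $K=i_1+\lceil3\log n/\log\rho\rceil$, so that $K\asymp\Lambda$. Take $g,M,P_j$ from Lemma 3.10. Take $\zeta_j,c_j,v_i$ from Lemma 3.9 and multiply them by a small constant $\epsilon_0\in(0,1)$. Until $\epsilon_0$ is fixed in Step 3, implicit constants do not depend on it. Then
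$$\delta:=|\zeta_{j_1}|\lesssim\epsilon_0\rho^{i_1-K}\le\epsilon_0n^{-3}.$$
Take $\mathbf a_S,\mathbf b_S$ from Lemma 2.4. The variables are $(p,\omega,v)\in\mathbb R\times\mathbb R^{2n}\times\mathbb C^{34n+1}$, regarded as a real Euclidean space.

Let $U$ be the $j_1$th query of (3.14) when all inputs equal $-1$. Since $i_1$ is large, $U\ge1$. Put $\mu=4n\delta/U$ and $\omega_S=2n\delta\chi_S$. Define
$$\begin{aligned}
L_P(p)&=g(P)+g'(P)(p-P)+\tfrac12g'(P)^2\qquad(P\in\mathbb R),\\
\psi_{j_1}(\omega,v)&=\max_{S'}\big\{\langle\omega_{S'},\omega\rangle-\tfrac12\|\omega_{S'}\|^2+\langle\zeta_{j_1}\mathbf a_{S'},v\rangle\big\},\\
\psi_j(\omega,v)&=\|\operatorname{Re}(\bar\zeta_jv)\|\qquad(j_1<j\le2K),\\
J_z(v)&=M\max\big\{0,\ \max_{S'\not\ni z}\langle\mathbf b_{S'},\operatorname{Re}v\rangle\big\}.
\end{aligned}$$
Set $\psi_j=0$ for all other $j$. Let $\Phi_z$ be the Moreau envelope of the convex function
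$$\Psi_z(p,\omega,v)=\max\Big\{\sup_PL_P(p),\ \max_{j_1\le j\le2K}\big[L_{P_j}(p)+\psi_j(\omega,v)\big],\ J_z(v)\Big\}.$$
Before rescaling, the loss is $\Phi_z(p,\omega,v)-\mu\langle\chi_z,\omega\rangle$. It is convex and $1$-smooth, and it is $2M$-Lipschitz when $\epsilon_0$ is small.

By Lemma 2.1 with $L=\frac12$, the point $\tilde p=p-g'(p)$ satisfies
$$L_p(\tilde p)-L_P(\tilde p)=D_g(p,P)-\tfrac12\big(g'(p)-g'(P)\big)^2\ge\tfrac12D_g(p,P). \tag{3.19}$$

*Step 3: the trajectory.* Fix $S$. We claim that, during the first $T_0n$ steps, the gradient of $\Phi_z$ at the $l$th query equals
$$\Gamma_l=\big(g'(P_l),\ \mathbf 1_{\{l=j_1\}}\omega_S,\ \zeta_l\mathbf a_S\big)\qquad\text{for every }z\in S.$$
Suppose this holds for all earlier queries. By linearity, the $l$th query is $(P_l,\omega_l,c_l\mathbf a_S)$ for some $\omega_l$. Lemma 3.8 (i) gives $\|\omega_l\|\lesssim n^2\delta$. If $l=j_1$, then $\omega_l=\mu U\chi_S=2\omega_S$.

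Let $Y=(\tilde p,\tilde\omega,\tilde v)$ be this query minus $\Gamma_l$. By Lemma 2.2, we must show that $\Gamma_l\in\partial\Psi_z(Y)$.

First, we check that $\Gamma_l$ is a subgradient of $L_{P_l}+\psi_l$ at $Y$, and that $\psi_l(\tilde\omega,\tilde v)\ge0$. This is clear if $l\notin[j_1,2K]$. If $j_1<l\le2K$, the linear function $\langle\zeta_l\mathbf a_S,v\rangle$ lies below $\psi_l$, and both vanish at $\tilde v$ by Lemma 3.9 (ii). If $l=j_1$, then $(\tilde\omega,\tilde v)=(\omega_S,-\zeta_{j_1}\mathbf a_S)$, and the term of $\psi_{j_1}$ indexed by $S'$ has the value
$$\tfrac12\|\omega_S\|^2-\tfrac12\|\omega_S-\omega_{S'}\|^2-\delta^2\langle\mathbf a_S,\mathbf a_{S'}\rangle .$$
By (3.18), $\|\omega_S-\omega_{S'}\|\ge2\delta$ for $S'\ne S$, and $\|\omega_S\|^2\ge2\delta^2$. So the maximum is attained at $S'=S$ and is nonnegative.

Second, we check that every other function in the maximum defining $\Psi_z$ is at most $L_{P_l}(\tilde p)$ at $Y$. For the functions $L_P$ this is (3.19). Since $\|\tilde v\|\lesssim\epsilon_0$ and $\|\tilde\omega\|\lesssim n^2\delta$, we have
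$$\psi_j(\tilde\omega,\tilde v)\le C\epsilon_0\rho^{\lceil j/2\rceil-K}\qquad(j_1\le j\le2K).$$
For $j=j_1$ this uses $n^3\delta\lesssim1$. For $j\ne l$ and small $\epsilon_0$, (3.16) bounds the right side by $\frac12D_g(P_l,P_j)$. Then (3.19) gives the required bound for $L_{P_j}+\psi_j$.

It remains to treat $J_z$. Taking $P=M$ in (3.19) gives $L_{P_l}(\tilde p)\ge\frac12g(P_l)\ge0$. If $l\le2K$ and $\epsilon_0$ is small, then
$$J_z(\tilde v)\le CM\epsilon_0\le M/16\le\tfrac12g(P_l).$$
If $l>2K$, then $\operatorname{Re}\tilde v$ is a nonnegative multiple of $\mathbf a_S$. Since $z\in S$, every $S'$ in the definition of $J_z$ differs from $S$, so $J_z(\tilde v)=0$.

Thus $L_{P_l}+\psi_l$ attains the maximum at $Y$, which proves the claim. We now fix $\epsilon_0$.

*Step 4: the risk.* The population risk of this block is $\mathbb E\Phi_z$. We have $\Psi_z\ge0$, and (3.19) with $p=M$ shows that $\Psi_z(M,0,0)=0$. So the population risk has minimum $0$, attained at $(M,0,0)$.

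Since $\Psi_z\ge L_P$ for every $P$, Lemma 2.2 gives $\Phi_z(p,\omega,v)\ge g(p)$. Hence the risk is at least $M/8\ge1$ for $T\le K$.

For $K<T\le T_0n$, the last coordinate of the iterate is $v_T\mathbf a_S$. A fresh example $z$ lies outside $S$ with probability at least $\frac12$. For such $z$, we have $\Psi_z\ge t\langle\mathbf b_S,\operatorname{Re}v\rangle$ for every $t\in[0,M]$. Taking $t=\frac13\operatorname{Re}v_T$ and using Lemma 2.2, we get
$$\Phi_z(x_T)\ge\tfrac1{18}(\operatorname{Re}v_T)^2\gtrsim\pi_{K,T}^2 .$$

Finally, replace this loss $\ell$ by $(4M)^{-2}\ell(4Mx;z)$. The new loss is $1$-smooth and $\frac12$-Lipschitz, and it has a population minimizer of norm $\frac14$. The iterates are divided by $4M$. The excess risk is therefore $\gtrsim\pi_{K,T}^2/K^2\asymp\pi_{\Lambda,T}^2/\Lambda^2$, where we used $K\asymp\Lambda$ and $\gamma_i\lesssim1/i$. $\square$

Let $\mathcal E(n,T)$ be the supremum of $\mathbb ER(x_T)-R(u)$ over all learning problems and maps $V$ that satisfy Condition 2.5 with the given $\xi$. The two bounds combine into our main theorem.

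**Theorem 3.12.** Assume Condition 3.2 and (1.4). Then
$$\inf_{T\ge1}\mathcal E(n,T)=n^{-\min\{\frac{2a}{1+2a},\,\frac12\}+o(1)}\qquad(n\to\infty). \tag{3.20}$$
More precisely, the following hold for all $n\ge3$ and $T\ge1$, with $\Lambda=\lceil\log n\rceil$.

(i) If $a>\frac12$, then $\mathcal E(n,T)\asymp\dfrac1T+\dfrac Tn$.

(ii) If $a<\frac12$, then
$$\frac1T+\frac Tn+\frac{\pi_{\Lambda,T}^2}{\Lambda^2}\lesssim\mathcal E(n,T)\lesssim\frac1T+\frac Tn+\frac{\pi_{\Lambda,T}^2}{\Lambda}.$$

(iii) If $\alpha_i=O(i^{-2})$, then $\mathcal E(n,T)\asymp\dfrac1T+\dfrac Tn+\dfrac1{\log^2n}$.

In particular, (1.5) holds. Its lower bounds remain valid when $T$ is chosen by an arbitrary rule, even one that knows $S$ and $R$.

*Proof.* The lower bounds in (i)–(iii) follow from Theorem 3.11 with $T_*=T$.

For the upper bounds, recall that $t_k\asymp k$. For real numbers $a'<a<a''$, condition (1.4) gives
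$$(k/T)^{a''}\lesssim\pi_{k,T}\lesssim(k/T)^{a'}\qquad(1\le k\le T),$$
with constants that may also depend on $a'$ and $a''$. Let $\Sigma$ be the sum in (3.11).

If $a>\frac12$, choose $a'>\frac12$. Then $\Sigma\lesssim1/T$, which proves (i).

If $a<\frac12$, choose $a''<\frac12$ and put $k_*=\lceil\kappa\log n\rceil$. For $k_*\le k\le T$ we have $\pi_{k,T}\lesssim\pi_{k_*,T}(k/k_*)^{a''}$. Hence $\Sigma\lesssim\pi_{k_*,T}^2/k_*\asymp\pi_{\Lambda,T}^2/\Lambda$, which proves (ii).

In case (iii) we have $q=3$, so $\Sigma\lesssim\Lambda^{-2}$.

For $a>\frac12$, (3.20) follows from (i). Let $a\le\frac12$. Then $\Sigma\lesssim T^{-2a'}$ for each $a'<a$, and $T=\lceil n^{1/(1+2a)}\rceil$ gives the upper bound in (3.20). For the lower bound, use the third term of (3.17) when $T\le n^{1/(1+2a)}$, and the second term otherwise.

Finally, take $T_*=\lceil\sqrt n\rceil$ in Theorem 3.11. This gives a single problem on which the relevant lower bound in (1.5) holds for all $S$ and $T$ at once. $\square$

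**Example 3.13.** The weights $\alpha_i=1/((i+1)\log(i+2))$ satisfy (1.3), and they satisfy (1.4) with $a=0$. Since $\gamma_i\le\frac32\alpha_i$, we have $\pi_{\Lambda,T}\gtrsim(\log n)^{-3/2}$ for $T\le n$. By (3.17), every stopping rule has worst-case excess risk $\gtrsim(\log n)^{-5}$.

**Example 3.14.** Let $\alpha_i=(i+1)^{-\sigma}$ with $0<\sigma<1$. Then $t_T\le1/\gamma_T$, and $\pi_{k,T}\gtrsim1$ for $T-T^\sigma/2\le k\le T$. Hence $t_T\asymp T^\sigma$. In the sum in (3.11), the terms with $k\ge T/2$ contribute $O(1/t_T)$, and the others contribute $O(Te^{-cT^{1-\sigma}})$. Therefore
$$\mathcal E(n,T)\lesssim T^{-\sigma}+T^\sigma/n,$$
which is $O(n^{-1/2})$ for $T\asymp n^{1/(2\sigma)}$.

## 4. Application to data classification problem

The final experiments of [17] use $\theta=0.3$, $\tau=0.5$ and normalized step size $0.99$, all of which satisfy Condition 3.2. Their viscosity map is $V=\xi I$, as in Theorem 3.11. The value $\xi=0$ gives the Halpern variant anchored at the origin. Table 1 lists the rates that Theorem 3.12 gives for weights tested there.

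**Table 1.** Worst-case excess risk under Condition 2.5, with optimal stopping and $\theta=0.3$.

| $\alpha_i$ | $\xi$ | $a$ | Excess risk |
|---|---|---|---|
| $1/(i+1)$ | $0$ | $10/7$ | $\Theta(n^{-1/2})$ |
| $1/(10i+1)$ | $0$ | $1/7$ | $n^{-2/9+o(1)}$ |
| $1/(10i+1)$ | $0.9999$ | $1/70000$ | $n^{-1/35001+o(1)}$ |
| $1/(10i^2+1)$ | $0$ | $0$ | $\Theta(1/\log^2n)$ |

The last two rows are the settings selected in [17] for its two constant-step algorithms. The slow rates are caused by overfitting. Indeed, at $T\asymp\sqrt n$, inequality (3.10) bounds the expected training risk by $R(u)+O(n^{-1/2})$ in every row.

To guarantee the optimal order over the whole class, it suffices to take weights with
$$\frac{1-\theta}{2(1-\xi)}<\lim_{i\to\infty}i\alpha_i<\infty$$
and to stop after about $\sqrt n$ steps. For $\alpha_i=1/(i+1)$ and $\theta=0.3$, this means $\xi<0.65$. With this choice, the method matches the bound $O(1/T+T/n)$ known for gradient descent [5, 9].

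These are asymptotic worst-case statements. They do not say that the least-squares model in [17], which has a fixed dimension, overfits the diabetes data.

## 5. Conclusions

For unconstrained learning with convex, Lipschitz and smooth losses, and fixed parameters satisfying Condition 3.2 and (1.4), we have determined the worst-case learning exponent of the inertial viscosity extragradient method. It depends only on $a=\frac{1-\xi}{1-\theta}\lim i\alpha_i$, and it is optimal exactly when $a\ge\frac12$. Below this threshold no stopping rule can restore the optimal exponent. When $\alpha_i=O(i^{-2})$, reaching excess risk $\epsilon$ requires $\exp(\Theta(\epsilon^{-1/2}))$ examples in the worst case.

Our bounds match up to constants when $a>\frac12$ and when $\alpha_i=O(i^{-2})$. For the other weights with $a<\frac12$ they differ by at most a factor of order $\log n$, and at $a=\frac12$ we have determined only the exponent. Constrained problems and general monotone bifunctions are not treated here.

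## References

1. I. Amir, T. Koren, R. Livni, SGD generalizes better than GD (and regularization doesn't help), *Proc. COLT*, 2021.
2. A. Attia, T. Koren, Algorithmic instabilities of accelerated gradient descent, *Adv. Neural Inf. Process. Syst.*, **34** (2021). arXiv:2102.02167.
3. H. H. Bauschke, P. L. Combettes, *Convex analysis and monotone operator theory in Hilbert spaces*, Springer, New York, 2011.
4. O. Bousquet, A. Elisseeff, Stability and generalization, *J. Mach. Learn. Res.*, **2** (2002), 499–526.
5. Y. Chen, C. Jin, B. Yu, Stability and convergence trade-off of iterative optimization algorithms, 2018. arXiv:1804.01619.
6. F. Farnia, A. Ozdaglar, Train simultaneously, generalize better: Stability of gradient-based minimax learners, *Proc. ICML*, 2021.
7. V. Feldman, Generalization of ERM in stochastic convex optimization: The dimension strikes back, *Adv. Neural Inf. Process. Syst.*, **29** (2016).
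8. E. Gorbunov, N. Loizou, G. Gidel, Extragradient method: $O(1/K)$ last-iterate convergence for monotone variational inequalities and connections with cocoercivity, *Proc. AISTATS*, 2022.
9. M. Hardt, B. Recht, Y. Singer, Train faster, generalize better: Stability of stochastic gradient descent, *Proc. ICML*, 2016.
10. D. V. Hieu, Halpern subgradient extragradient method extended to equilibrium problems, *RACSAM*, **111** (2017), 823–840.
11. G. M. Korpelevich, The extragradient method for finding saddle points and other problems, *Matecon*, **12** (1976), 747–756.
12. R. Livni, The sample complexity of gradient descent in stochastic convex optimization, 2024. arXiv:2404.04931.
13. A. Mokhtari, A. Ozdaglar, S. Pattathil, A unified analysis of extra-gradient and optimistic gradient methods for saddle point problems: Proximal point approach, *Proc. AISTATS*, 2020.
14. M. Schliserman, U. Sherman, T. Koren, The dimension strikes back with gradients: Generalization of gradient methods in stochastic convex optimization, preprint, 2024.
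15. S. Shalev-Shwartz, O. Shamir, N. Srebro, K. Sridharan, Stochastic convex optimization, *Proc. COLT*, 2009.
16. Y. Shehu, C. Izuchukwu, J. C. Yao, X. Qin, Strongly convergent inertial extragradient type methods for equilibrium problems, *Appl. Anal.*, 2021. https://doi.org/10.1080/00036811.2021.2021187
17. S. Suantai, W. Yajai, P. Peeyada, W. Cholamjiak, P. Chachvarat, A modified inertial viscosity extragradient type method for equilibrium problems application to classification of diabetes mellitus: Machine learning methods, *AIMS Math.*, **8** (2023).
18. D. Q. Tran, M. L. Dung, V. H. Nguyen, Extragradient algorithms extended to equilibrium problems, *Optimization*, **57** (2008), 749–776.
19. L. Zhang, J. Yang, A. Karbasi, N. He, Optimal guarantees for algorithmic reproducibility and gradient complexity in convex optimization, *Adv. Neural Inf. Process. Syst.*, **36** (2023). arXiv:2310.17759.
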